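# Generalized Nash equilibrium seeking in smooth monotone games: Gain adaptation alone attains the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that gain adaptation by itself solves merely monotone generalized Nash equilibrium (GNE) problems with convex shared constraints. We assume exact, locally Lipschitz gradients and the existence of a KKT point. First, we design a time-invariant hysteresis law that selects the gain of each coordinate of simultaneous primal-dual gradient play from $[1-\delta,1+\delta]$, for any $\delta\in(0,1/10]$. Second, we prove that, for a suitable constant sampling period, the iterates converge to a variational GNE and the KKT residual after $k$ steps is $O(LD/(1+\delta^2k))$. Here $L$ is a Lipschitz constant and $D$ is the initial distance to a KKT point. Under an error bound, the same law converges linearly without knowing the bound. Third, we prove that both rates are optimal, up to absolute constants, among all ways of choosing gains in this range. For fixed $\delta$, the order $1/k$ is optimal among all deterministic first-order methods.

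## 1 Introduction

The simplest behavior of a self-interested agent is gradient play, in which each decision variable moves against the corresponding partial derivative of the agent's cost. In merely monotone games, this behavior can cycle or diverge. Krilašević and Grammatico [1] equip it with two devices. A golden ratio filter adds a force to the dynamics and is responsible for convergence. A hysteresis logic adapts the gains and serves to improve the transient. We ask whether the second device can take over the task of the first. Can the agents reach an equilibrium of every smooth monotone game if their memory is only allowed to choose a positive gain? If so, how much must the gains vary, and how fast is the convergence?

*Literature review:* The standard remedies change the direction of motion. They include the extragradient and optimistic methods [2], [3], and the golden ratio algorithm with its continuous-time counterpart [4], [5]. The last-iterate residual of the first two is of order $k^{-1/2}$, and stationary linear multistep methods cannot improve this order [6], [7]. The optimal order $1/k$ is attained by anchoring to the initial point with a time-varying weight [8], [9].

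Recent work studies what stepsizes can achieve. Shugart and Altschuler [10] show that a predetermined schedule must contain negative steps if it is to make gradient descent-ascent converge. With such steps, they obtain optimal rates for bilinear and quadratic min-max problems, and a best-iterate rate of order $k^{-1/2}$ for convex-concave ones. Power-law schedules bring the extragradient method close to the order $1/k$ in min-max problems [11].

Positive gains chosen by feedback go back to the "win or learn fast" (WoLF) principle [12], [13], where convergence is proved for two agents with two actions each. On simplices, several payoff-improving dynamics converge in monotone games [14], which can be explained by passivity [15]. To the best of our knowledge, no choice of positive gains was known to make simultaneous gradient play converge in all Lipschitz monotone games, with or without a rate.

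*Contribution:* For monotone games with exact, locally Lipschitz gradients and a KKT point, our results are the following.

- We show that a positive gain law that solves all such games must use feedback and must act on individual coordinates. If its gains stay in a compact positive interval, they must have infinite total variation on some games (Lemma 2).
- We construct a convergent law with gains in an arbitrarily narrow interval. For a sufficiently small sampling period, it has a dimension-free last-iterate rate $O(1/k)$, and a linear rate under an error bound (Theorem 1).
- We determine the cost of restricting the gains to $[1-\delta,1+\delta]$. It is a factor of order $\delta^{-2}$ in the number of iterations (Theorem 2, Corollary 1).

*Comparison with [1] and [10]:* Unlike [1], we need no isolation assumption on the solutions and no restriction on the initial multipliers, and we obtain rates. We address only the full-information problem of [1]. Unlike [10], our steps are positive and nearly constant, and the optimal last-iterate order holds for nonlinear monotone games with any number of agents. This is consistent with the impossibility result in [10], because our gains depend on the trajectory.

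*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\|x\|_{\mathcal A}$ is the distance from $x$ to the set $\mathcal A$. We define $\operatorname{sat}(y;r):=\max\{-r,\min\{y,r\}\}$, $\psi(y):=y|y|/2$ and $\operatorname{sgn}(0):=1$. Scalar functions act on vectors componentwise. Superscripts are iteration indices, and $\Delta y^k:=y^{k+1}-y^k$.

## 2 Generalized Nash equilibrium problem

Each agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{m_i}$ to minimize $J_i(u_i,u_{-i})$, subject to shared constraints $g(u)\le0$. Here $u\in\mathbb R^m$ is the collective decision and $g:\mathbb R^m\to\mathbb R^q$, with $q=0$ allowed. The pseudogradient is $F(u):=\operatorname{col}((\nabla_{u_i}J_i(u))_i)$.

**Standing Assumption 1 (Regularity).** The functions $J_i(\cdot,u_{-i})$ and $g_j$ are convex and differentiable. The mappings $F$ and $\nabla g$ are locally Lipschitz. □

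**Standing Assumption 2 (Monotonicity).** For all $u,u'\in\mathbb R^m$, $\langle F(u)-F(u'),u-u'\rangle\ge0$. □

**Standing Assumption 3 (Existence).** The set $\mathcal A$ of pairs $(u,\lambda)$ that satisfy the KKT conditions
$$F(u)+\nabla g(u)^\top\lambda=0,\qquad \lambda\ge0,\qquad g(u)\le0,\qquad\lambda^\top g(u)=0$$
is nonempty. □

For $(u,\lambda)\in\mathcal A$, the decision $u$ is a variational GNE [16]. As in [1], a coordinator handles the constraints. Following the augmented Lagrangian construction [17], it stores $\lambda\in\mathbb R^q$ and broadcasts the price $\pi:=\max\{\lambda+g(u),0\}$. For $x:=\operatorname{col}(u,\lambda)\in\mathbb R^n$, let
$$T(x):=\operatorname{col}\big(F(u)+\nabla g(u)^\top\pi,\ \lambda-\pi\big).$$

**Lemma 1.** *Let the Standing Assumptions hold. Then $T$ is monotone and locally Lipschitz. Its zero set is $\mathcal A$, which is closed and convex.* □

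*Proof.* See Appendix A. ■

We measure accuracy by the KKT residual $\|T(x)\|$. It bounds the stationarity error at the price $\pi$, the constraint violation, and the slack of every constraint with a positive price.

**Definition 1 (Gradient play).** Gradient play with sampling period $\eta>0$ and gains $\gamma_j^k>0$ is the iteration
$$x_j^{k+1}=x_j^k-\eta\,\gamma_j^k\,T_j(x^k),\qquad j=1,\dots,n.\tag{1}$$
It has *gain range* $\delta$ if all gains lie in $[1-\delta,1+\delta]$. □

Thus, every decision variable moves against its current marginal cost, price included, and rests whenever that marginal cost is zero.

## 3 Full-information generalized Nash equilibrium seeking

We first rule out three natural classes of gain laws, and then present our design.

### 3.1 Gain laws that cannot work

**Lemma 2.** *Consider (1) for the unconstrained game $J_1=-J_2=\langle u_1,u_2\rangle$ with $u_1,u_2\in\mathbb R^2$. Convergence to the equilibrium fails:*

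1. *for some initial condition, if the gains are fixed in advance;*
2. *whenever $u_1^0,u_2^0$ are linearly independent, if each agent applies one gain to both of its coordinates;*
3. *whenever $u^0\neq0$, if the gains stay in a compact subset of $(0,\infty)$ and have finite total variation.* □

*Proof.* See Appendix A. ■

The first item is the determinant argument of [10]. The third covers gains that increase up to a cap, as the dual gains in [1] do.

### 3.2 Hysteretic adaptive gain

Let $\mu:=\delta/5$ and $f^k:=T(x^k)$. The owner of each coordinate runs the following scalar law, where we omit the index $j$:
$$\begin{aligned}
s^k&=\operatorname{sgn}(x^k-z^k),\\
\xi^k&=\operatorname{sat}\big(\xi^{k-1}+f^k-f^{k-1};\ |f^k|/8\big),\\
\chi^k&=\operatorname{sat}\big(2(f^k-f^{k-1});\ \mu|f^k|\big),\\
h^k&=3\mu|f^k|s^k+8\mu\xi^k+\chi^k,\\
\gamma^k&=1+h^k/f^k,\qquad z^{k+1}=z^k+\eta h^k.
\end{aligned}\tag{2}$$
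We set $\gamma^k=1$ if $f^k=0$, and initialize $z^0=x^0$, $f^{-1}=f^0$, $\xi^{-1}=0$. The saturations imply
$$\mu|f^k|\le s^kh^k\le\delta|f^k|,\tag{3}$$
so the gain range is $\delta$. The law stores three numbers per coordinate and needs one pseudogradient evaluation per step. It uses no iteration counter and no restarts.

The three terms of $h$ have different roles.

- The relay $s$ raises the gain when $x$ moves toward $z$ and lowers it otherwise. This keeps the iterates bounded. It is a coordinatewise WoLF test, and $(x+z)/2$ is a slower gradient iterate like the baseline in [13]. The linear choice $h=x-z$ would give the filter of [1].
- The state $\xi$ is a stop operator [18] whose threshold is proportional to $|f|$. Like hysteretic damping in mechanics [19], it removes a fixed fraction of the energy per oscillation, however slow the oscillation is. This produces the optimal rate.
- The term $\chi$ is a saturated version of the optimistic correction [3]. It compensates for sampling.

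Fix $x^*\in\mathcal A$ and let $D:=\|x^0-x^*\|$. Let $L>0$ be a Lipschitz constant of $T$ on the closed ball $\mathcal B$ with center $x^*$ and radius $3D$. We require
$$0<\delta\le\tfrac1{10},\qquad 0<\eta\le c_0\,\delta/L,\qquad c_0:=5\cdot10^{-7}.\tag{4}$$

**Lemma 3.** *Let the Standing Assumptions and (4) hold. Then the iterates of (1), (2) satisfy $\|x^k-x^*\|\le2D$ and converge to a point of $\mathcal A$.* □

*Proof.* See Appendix B. ■

To obtain rates, we introduce $p^k:=f^k-\xi^k$ and the energy
$$W^k:=\tfrac12\|f^k\|^2+3\mu\langle s^k,\psi(f^k)\rangle+4\mu\|\xi^k\|^2+\|\chi^k\|^2.$$

**Lemma 4.** *Let the Standing Assumptions and (4) hold, and let $K:=\lceil150/\mu\rceil$. Then, along (1), (2), for every $a\ge0$,*
$$W^{a+K}+\frac{8\mu}{9}\sum_{k=a}^{a+K-1}\|\Delta\psi(p^k)\|_1\le W^a.\qquad\square$$

*Proof.* See Appendix C. ■

In plain words, the residual vector cannot change appreciably unless it loses energy. By monotonicity, it cannot stay nearly constant for long either, since the iterates would travel past the solution set.

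The difficulty in Lemma 4 is that a gain has almost no effect on a coordinate whose residual is close to zero, so the sampling error cannot be compensated there. We prove that the increments of a Lipschitz monotone mapping vary slowly along a nearly straight path with little dissipation. This limits the share of the sampling error that can occur near zeros. Our main result follows.

**Theorem 1.** *Let the Standing Assumptions and (4) hold, and let $C_0:=10^5$. Then the iterates of (1), (2) converge to a point of $\mathcal A$, and:*

1. *For all $k\ge1$,*
$$\|T(x^k)\|\le\frac{C_0D}{\delta\eta k}.$$
*Moreover, $k\|T(x^k)\|\to0$.*
2. *If $\|T(x)\|\ge\sigma\|x\|_{\mathcal A}$ on $\mathcal B$ for some $\sigma>0$, then for all $k\ge0$,*
$$\|T(x^k)\|\le3\,e^{-\delta\eta\sigma k/C_0}\,\|T(x^0)\|.\qquad\square$$

*Proof.* See Appendix D. ■

**Remark 1.** If $F$ and $g$ are affine, then $T$ is piecewise affine, so $T^{-1}$ is locally upper Lipschitz at zero [20]. By compactness of $\mathcal B$, the error bound then holds for some $\sigma>0$. The law (2) does not use $\sigma$.

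**Remark 2.** The constants $c_0$ and $C_0$ are chosen to keep the proofs short. They establish orders of growth and are not tuning recommendations.

## 4 Limits of gain adaptation

The next bound holds for every gain sequence in the given range, even one computed centrally with full knowledge of the game.

**Theorem 2.** *Let $0<\delta\le1/10$, $0<\omega\le L$ and $D>0$. Consider the unconstrained game*
$$J_1=-J_2=u_1^\top\operatorname{diag}(L,\omega)\,u_2,\qquad u_1,u_2\in\mathbb R^2,$$
*with all four coordinates initially equal to $D/2$. For every $\eta>0$, every instance of (1) with gain range $\delta$ satisfies*
$$\|T(x^k)\|\ge\frac{\omega D}{\sqrt2}\Big(1-\frac{6\delta^2\omega}{L}\Big)^{k/2}\qquad\text{for all }k\ge0.$$
*If $\eta\ge3\delta/L$, the residual does not tend to zero.* □

*Proof.* See Appendix E. ■

This game has Lipschitz constant $L$ and satisfies the error bound with $\sigma=\omega$. Hence, the order $\delta/L$ of the sampling period in (4) cannot be improved. Neither can the order $\delta^2\sigma/L$ of the linear rate that Theorem 1 gives for $\eta=c_0\delta/L$.

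**Corollary 1.** *Let $0<\delta\le1/10$. Consider the games that satisfy the Standing Assumptions with $T$ being $L$-Lipschitz, and initial conditions with $\|x^0\|_{\mathcal A}\le D$. The smallest worst-case residual that gradient play with gain range $\delta$ can achieve after $k$ steps is*
$$\Theta\Big(\frac{LD}{1+\delta^2k}\Big),$$
*with absolute constants. The law (2) with $\eta=c_0\delta/L$ attains this order for all $k$ simultaneously.* □

*Proof.* See Appendix E. ■

In sufficiently high dimension, every deterministic first-order method has worst-case residual $\Omega(LD/k)$, already for unconstrained zero-sum games [8]. For fixed $\delta$, the restriction to gradient play therefore costs only a constant factor.

## 5 Two-player monotone game

We compare the two devices of [1] in closed form on the scalar game $J_1=-J_2=\omega u_1u_2$, with $0<\omega\le1$. With unit gains, the golden ratio dynamics are $\dot u=-u+z-F(u)$ and $\dot z=u-z$. In the complex variable $u=u_1+\mathrm iu_2$, we have $F(u)=-\mathrm i\omega u$, and there are solutions
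$$u(t)=e^{(\beta-1)t}u(0),\qquad z(t)=u(t)/\beta,\qquad\beta=\sqrt{1-\omega^2/4}+\mathrm i\omega/2.$$
They decay no faster than $e^{-\omega^2t/4}$. The choice $\omega=t^{-1/2}$ shows that the worst-case residual at time $t\ge1$ is at least of order $t^{-1/2}$.

On the same time scale $t=\eta k$, Theorem 1 gives a decay exponent proportional to $\omega$ instead of $\omega^2$, and a worst-case residual of order $1/t$.

## 6 Conclusion

In monotone games with exact, locally Lipschitz gradients and a KKT point, arbitrarily small gain variations suffice for gradient play to reach a variational GNE. They give the optimal order $1/k$, and a gain range $\delta$ costs a factor of order $\delta^{-2}$. We have not treated inexact gradients, so the combination with extremum seeking remains open.

## A Proofs of Lemmas 1 and 2

*Lemma 1.* The function $\Phi(u,\lambda):=\frac12\|\pi\|^2-\frac12\|\lambda\|^2$ is continuously differentiable and convex in $u$. It is concave in $\lambda$, because $\nabla_\lambda\Phi=\max\{g(u),-\lambda\}$. Hence $T=\operatorname{col}(F,0)+\operatorname{col}(\nabla_u\Phi,-\nabla_\lambda\Phi)$ is monotone. It is locally Lipschitz by Standing Assumption 1.

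The equation $\lambda=\pi$ is equivalent to the last three KKT conditions, so $T^{-1}(0)=\mathcal A$. The zero set of a continuous monotone mapping on $\mathbb R^n$ is closed and convex. ■

*Lemma 2.* The game splits into two pairs of scalars, each with one coordinate per agent. Each pair evolves as
$$y_1^+=y_1-\alpha\gamma_1y_2,\qquad y_2^+=y_2+\alpha\gamma_2y_1,\tag{5}$$
with $\alpha=\eta$. The determinant of this map is $1+\alpha^2\gamma_1\gamma_2\ge1$. A product of such matrices cannot tend to zero, which proves item 1. In item 2, $\det[u_1,u_2]$ is multiplied by this determinant at every step.

For item 3, the quantity $y_1^2/\gamma_1+y_2^2/\gamma_2$ does not decrease under (5) with the gains frozen. A change of gains multiplies it by at least $\exp(-|\Delta\log\gamma_1|-|\Delta\log\gamma_2|)$. The infinite product of these factors is positive. ■

## B Proof of Lemma 3

In Appendices B–D, we replace $T$ by $\eta T$. This multiplies $f,\xi,\chi,h$ by $\eta$ and leaves $x,z,s,\gamma$ unchanged. Thus, the sampling period is one and the Lipschitz constant is $\ell:=\eta L$. By (4),
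$$\mu\le1/50,\qquad\ell\le\mu/30,\qquad\ell K\le1/2000.$$
We write
$$v^k:=f^k+h^k=-\Delta x^k,\qquad d^k:=\Delta f^k,\qquad e^k:=x^k-z^k.$$
Since $\Delta e^k=-f^k-2h^k$, (3) gives
$$\Delta e_j^k=-\rho_j^kf_j^k,\qquad\rho_j^k\in[0.8,1.2].\tag{6}$$

*Boundedness.* Suppose that $x^0,\dots,x^k$ are within $2D$ of $x^*$. Then $\|v^k\|\le1.1\|f^k\|\le D$. Hence $x^{k+1}\in\mathcal B$ and
$$\|d^k\|\le1.1\,\ell\,\|f^k\|.\tag{7}$$
For $\bar x\in\mathcal A$, let $V^k_{\bar x}:=\|x^k-\bar x\|^2+\|z^k-\bar x\|^2$, the quadratic function used in [1]. By monotonicity and (3),
$$\begin{aligned}\Delta V^k_{\bar x}&=-2\langle f^k,x^k-\bar x\rangle-2\langle h^k,e^k\rangle+\|v^k\|^2+\|h^k\|^2\\&\le-2\mu\langle|f^k|,|e^k|\rangle+2\|f^k\|^2.\end{aligned}\tag{8}$$

To absorb the last term, we define the scalar function $Q(e,f):=f\operatorname{sat}(e;(2/\mu+2)|f|)$. In each coordinate, (6) implies $Q(e^+,f)\le Q(e,f)$. If $\mu|e|\le2|f|$, neither value saturates and the difference equals $-\rho f^2$. In all cases, therefore,
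$$Q(e^+,f)-Q(e,f)\le-0.8f^2+0.4\mu|f||e|.$$
The derivative of $Q$ in $f$ is bounded in magnitude by $5|f|/\mu$ almost everywhere. Hence
$$|Q(e^+,f+d)-Q(e^+,f)|\le(5/\mu)(|f|+|d|)|d|.$$
By (7), the sum of these last terms over the coordinates is at most $(6\ell/\mu)\|f^k\|^2\le\|f^k\|^2/5$. Consequently, $U^k_{\bar x}:=V^k_{\bar x}+5\sum_jQ(e_j^k,f_j^k)$ satisfies
$$\Delta U^k_{\bar x}\le-\|f^k\|^2.\tag{9}$$

At every index, $|U_{\bar x}-V_{\bar x}|\le5\|f\|\|e\|$. For $\bar x=x^*$ and iterates in $\mathcal B$, this is at most $8\ell V_{x^*}\le V_{x^*}/2$. Thus $V^{k+1}_{x^*}\le2U^{k+1}_{x^*}\le2U^0_{x^*}=4D^2$, which completes the induction.

*Convergence.* By (9), $\sum_k\|f^k\|^2<\infty$, so all cluster points of $x^k$ lie in $\mathcal A$. Since $e^k$ is bounded, $U^k_{\bar x}-V^k_{\bar x}\to0$. Thus $V^k_{\bar x}$ converges for every $\bar x\in\mathcal A$.

By (8), $\sum_k|f_j^k||e_j^k|<\infty$, so $(e_j^k)^2$ converges by (6). As $\Delta e^k\to0$, the sequence $e^k$ converges too. For two cluster points $\bar x$ and $\tilde x$,
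$$V^k_{\bar x}-V^k_{\tilde x}=2\langle2x^k-e^k,\tilde x-\bar x\rangle+\text{const}.$$
Hence $\langle x^k,\tilde x-\bar x\rangle$ converges, which forces $\tilde x=\bar x$. ■

## C Proof of Lemma 4

Let $\theta^k:=-\langle d^k,v^k\rangle$, which is nonnegative by monotonicity. We need two auxiliary results.

**Lemma 5.** *For $a<b$, let $\Lambda:=\sum_{k=a}^{b-1}\|\Delta v^k\|$. Then*
$$\|d^b-d^a\|^2\le16\ell\sum_{k=a}^b\theta^k+4\ell^2\Lambda^2.$$

*Proof.* Let $w:=(d^b-d^a)/(4\ell)$, so that $\|w\|\le(\|v^a\|+\|v^b\|)/4\le D$. We shift the interior of the path by $w$:
$$y^a:=x^a,\qquad y^k:=x^k+w\quad(a<k\le b),\qquad y^{b+1}:=x^{b+1}.$$
These points lie in $\mathcal B$. Thus $\varepsilon^k:=T(y^k)-f^k$ satisfies $\|\varepsilon^k\|\le\ell\|w\|$, and $\varepsilon^a=\varepsilon^{b+1}=0$. Monotonicity and summation by parts give
$$\begin{aligned}0&\le\sum_{k=a}^b\langle T(y^{k+1})-T(y^k),y^{k+1}-y^k\rangle\\
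&=\sum_{k=a}^b\theta^k+\langle d^a-d^b,w\rangle+\langle\varepsilon^{a+1}+\varepsilon^b,w\rangle+\sum_{k=a}^{b-1}\langle\varepsilon^{k+1},\Delta v^k\rangle\\
&\le\sum_{k=a}^b\theta^k-2\ell\|w\|^2+\ell\|w\|\Lambda\\
&\le\sum_{k=a}^b\theta^k-\ell\|w\|^2+\ell\Lambda^2/4.\end{aligned}$$
Multiplication by $16\ell$ proves the claim. ■

**Lemma 6.** *Let $f^0,\dots,f^K$ be real numbers whose increments $d^k$ have mean $\bar d$, and let $R\ge1$. Then*
$$\sum_{k:\,|f^k|\le R|d^k|}(d^k)^2\le9R\,\bar d^{\,2}+10\sum_k(d^k-\bar d)^2.$$

*Proof.* Call $k$ regular if $|d^k-\bar d|\le|\bar d|/2$. Every other index satisfies $(d^k)^2\le9(d^k-\bar d)^2$.

Let $P^k:=\bar d\operatorname{sat}(f^k;3R|\bar d|)$. Each increment $\Delta P^k$ lies between $0$ and $\bar d\,d^k$, so $\Delta P^k\ge-(d^k-\bar d)^2/4$. If $k$ is regular and $|f^k|\le R|d^k|$, then neither $f^k$ nor $f^{k+1}$ saturates, and $\Delta P^k=\bar d\,d^k\ge\frac23(d^k)^2$. Since $P^K-P^0\le6R\bar d^{\,2}$, these indices contribute at most $9R\bar d^{\,2}+\frac38\sum_k(d^k-\bar d)^2$ to the left-hand side. ■

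We now prove Lemma 4. As $\psi'=|\cdot|$, all real $y,y'$ satisfy
$$\big|\psi(y')-\psi(y)-|y|(y'-y)\big|\le\tfrac12(y'-y)^2,\qquad(y'-y)^2\le4|\psi(y')-\psi(y)|.\tag{10}$$

*Step 1: one coordinate and one iteration.* We bound the terms of $vd$ separately. First, $fd=\Delta(f^2/2)-d^2/2$.

Consider the relay. If $\Delta s\ne0$, then $f\neq0$ and $\Delta s=-2\operatorname{sgn}f$ by (6). The second inequality in (10), applied to $f+d$ and $d$, gives $\operatorname{sgn}(f)\psi(f+d)\ge f^2/4-d^2/2$. Since $\Delta(s\psi(f))=s\,\Delta\psi(f)+\psi(f+d)\,\Delta s$, the first inequality in (10) yields
$$s|f|d\ge\Delta(s\psi(f))+\tfrac14|\Delta s|f^2-\tfrac32d^2.$$

Consider the stop operator. We have $\xi+d=\xi^++\Delta p$. By the definition of the saturation, $\xi^+\Delta p=|f^+||\Delta p|/8$. Using $|p^+|\le9|f^+|/8$ and (10), we obtain
$$\begin{aligned}\xi d&=\Delta(\xi^2/2)+\tfrac18|f^+||\Delta p|+\tfrac12(\Delta p)^2-\tfrac12d^2\\&\ge\Delta(\xi^2/2)+\tfrac19|\Delta\psi(p)|-\tfrac12d^2.\end{aligned}$$

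Let $H:=f^2/2+3\mu s\psi(f)+4\mu\xi^2$. Since $\frac12+\frac{17}2\mu\le1$, the three estimates combine into
$$vd\ge\Delta H+\tfrac{3\mu}4|\Delta s|f^2+\tfrac{8\mu}9|\Delta\psi(p)|-d^2+\chi d.\tag{11}$$

*Step 2: compensation of the sampling error.* Let $b:=a+K$. Sums over $k$ now range over $a\le k<b$, and $\bar d$ is the mean of the vectors $d^k$ on this block. Define
$$A:=\sum_k\|d^k\|^2,\qquad X:=\sum_k\|d^k-\bar d\|^2,\qquad G:=\mu\sum_{k,j}|\Delta s_j^k|(f_j^k)^2,$$
$$E:=\sum_k\theta^k+A+G+\|\chi^a\|^2.$$
Note that $\|\bar d\|^2\le A/K$, and that $\|d^k\|^2\le2A/K+2X$ on the block.

Let $\hat\chi^k:=\operatorname{sat}(2d^k;\mu|f^k|)$. In each coordinate, $\hat\chi d\ge0$, and $\hat\chi d=2d^2$ unless $|f|\le(2/\mu)|d|$. Lemma 6 with $R=2/\mu$ gives
$$\sum_k\langle\hat\chi^k,d^k\rangle\ge2A-\frac{36A}{\mu K}-20X.$$
For $k>a$, we have $\|\chi^k-\hat\chi^k\|\le2\|d^k-d^{k-1}\|$. Hence
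$$\sum_{k>a}\langle\chi^k-\hat\chi^k,d^k\rangle\ge-4\sqrt{AX}\ge-A/4-16X.$$
At the two ends of the block,
$$\langle\chi^a-\hat\chi^a,d^a\rangle\ge-\tfrac12\|\chi^a\|^2-\tfrac52\|d^a\|^2\ge-\tfrac12\|\chi^a\|^2-5A/K-5X,$$
$$\|\chi^b\|^2\le4\|d^{b-1}\|^2\le8A/K+8X.$$
We sum (11) over the coordinates and the block, and insert these four bounds. Since $(36/\mu+13)/K\le1/4$, the result is
$$W^b-W^a+\tfrac{8\mu}9\sum_k\|\Delta\psi(p^k)\|_1\le-\tfrac12E+49X.\tag{12}$$

*Step 3: the bound on $X$.* The saturation satisfies $|\operatorname{sat}(y;r)-\operatorname{sat}(y';r')|\le\max\{|y-y'|,|r-r'|\}$, so $|\Delta\xi|\le|d|$. Also $|\chi^+|\le2|d|$. Thus, in each coordinate,
$$|\Delta v|\le4|d|+3\mu|\Delta s||f|+|\chi|.$$
Squaring and summing, we get
$$\sum_k\|\Delta v^k\|^2\le48A+54\mu G+3(\|\chi^a\|^2+4A)\le60E.$$
Lemma 5 and the Cauchy–Schwarz inequality now give
$$X\le\sum_k\|d^k-d^a\|^2\le\big(16\ell K+240\ell^2K^2\big)E\le E/100.$$
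Hence, the right-hand side of (12) is nonpositive. ■

## D Proof of Theorem 1

Convergence follows from Lemma 3. If some $f^k$ vanishes, the iteration stays at $x^k$, so we only need to consider earlier indices.

Let $r^k:=\sqrt{2W^k}$. The saturations imply $\big|2W^k-\|f^k\|^2\big|\le4\mu\|f^k\|^2$. Hence $r^k\le1.04\|f^k\|$ and $\|f^k\|\le1.05\,r^k$. By Lemma 4, $r^{a+K}\le r^a$. By (7), $\|f^k\|$ grows by a factor of at most $(1+1.1\ell)^K$ within a block. Therefore,
$$\|f^k\|\le2r^a\qquad\text{for all }k\ge a.\tag{13}$$

*Step 1: the energy cannot stall.* Suppose that $b-a$ is a positive multiple of $K$ and that $W^b>(1-\mu/400)W^a$. In particular, $f^b\neq0$. By Lemma 4 and (10), for $a\le k\le b$,
$$\|p^k-p^a\|^2\le\frac{9}{2\mu}(W^a-W^b)\le\frac{\|f^a\|^2}{100}.$$
Since $\|\xi^k\|\le\|f^k\|/8$, we get
$$\|f^k-f^a\|\le\big(\tfrac1{10}+\tfrac14\big)\|f^a\|+\tfrac18\|f^k-f^a\|.$$
Thus $\|f^k-f^a\|\le0.4\|f^a\|$, and by (3), $\|v^k-f^a\|\le0.54\|f^a\|$. The angle between $f^b$ and $v^k$ is then at most $\arcsin0.4+\arcsin0.54<60^\circ$. Consequently,
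$$\langle f^b,v^k\rangle\ge0.23\,\|f^b\|\|f^a\|\ge\|f^b\|\,r^a/5.$$
Let $\bar x$ be the projection of $x^a$ onto $\mathcal A$. Monotonicity gives
$$0\le\langle f^b,x^b-\bar x\rangle\le\|f^b\|\big(\|x^a\|_{\mathcal A}-(b-a)r^a/5\big),$$
so $b-a\le5\|x^a\|_{\mathcal A}/r^a$.

The projection is nonexpansive, so $\bar x\in\mathcal B$. Therefore $r^a\le1.04\,\ell\|x^a\|_{\mathcal A}\le\|x^a\|_{\mathcal A}/K$. Now choose $b-a$ as the smallest multiple of $K$ that exceeds $5\|x^a\|_{\mathcal A}/r^a$. The argument above shows that
$$b-a\le6\|x^a\|_{\mathcal A}/r^a,\qquad r^b\le e^{-\mu/800}\,r^a.\tag{14}$$

*Step 2: the sublinear rate.* Fix $a$ and let $D_a:=\sup_{k\ge a}\|x^k\|_{\mathcal A}$. Iterating (14), we obtain indices $a=k_0<k_1<\cdots$. Write $r_i$ for $r^{k_i}$. Then
$$\frac1{r_{i+1}}-\frac1{r_i}\ge\frac{\mu}{800\,r_i}\ge\frac{\mu\,(k_{i+1}-k_i)}{4800\,D_a}.$$
For $k_i\le k<k_{i+1}$, summation and (14) give $k-a\le(4800/\mu+6)D_a/r_i$. By (13),
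$$(k-a)\|f^k\|\le10^4D_a/\mu.$$
The choice $a=0$, with $D_0\le2D$ and $\mu=\delta/5$, proves the bound in item 1 once the scaling by $\eta$ is undone. Since $D_a\to0$ by Lemma 3, we also obtain $k\|f^k\|\to0$.

*Step 3: the linear rate.* After scaling, the error bound reads $\|f^k\|\ge\eta\sigma\|x^k\|_{\mathcal A}$. Thus (14) gives $k_{i+1}-k_i\le7/(\eta\sigma)$. For $a=0$ and $k_i\le k<k_{i+1}$, we have $i+1>\eta\sigma k/7$. Hence
$$\|f^k\|\le2e^{-\mu i/800}r^0\le3e^{-\delta\eta\sigma k/28000}\|f^0\|,$$
which proves item 2. ■

## E Proofs of Theorem 2 and Corollary 1

The game splits into two pairs of the form (5), with $\alpha=\eta L$ and $\alpha=\eta\omega$. Each pair has initial norm $D/\sqrt2$. For gains in $[1-\delta,1+\delta]$,
$$\begin{aligned}\|y^+\|^2&=\|y\|^2+2\alpha(\gamma_2-\gamma_1)y_1y_2+\alpha^2(\gamma_1^2y_2^2+\gamma_2^2y_1^2)\\&\ge(1-2\delta\alpha+0.81\alpha^2)\|y\|^2.\end{aligned}$$
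If $\eta L\ge3\delta$, this factor is at least one for the first pair, so $\|T(x^k)\|\ge LD/\sqrt2$ for all $k$. Otherwise, the factor for the second pair is at least $1-6\delta^2\omega/L$. This proves Theorem 2.

For Corollary 1, fix $k$ and take $\omega=L/(1+12\delta^2k)$. Bernoulli's inequality gives $(1-6\delta^2\omega/L)^k\ge1/2$. Hence
$$\|T(x^k)\|\ge\frac{LD}{2(1+12\delta^2k)}.$$
Conversely, for $\eta=c_0\delta/L$, Lemma 3 and Theorem 1 give
$$\|T(x^k)\|\le LD\,\min\Big\{2,\ \frac{C_0}{c_0\,\delta^2k}\Big\}.\qquad\blacksquare$$
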